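# How fast does the annealed MALA converge?

Claude

*Autonomous unpublished manuscript*

### Exact polynomial rates and the worst-case target

**Abstract** The annealed MALA of Boisvert-Beaudry and Bédard (2022) multiplies the drift of the Metropolis-adjusted Langevin algorithm (MALA) by a factor $\gamma\in(1,2]$, with the aim of lengthening its jumps in stationarity. We determine what this does to the rate of convergence. Geometric ergodicity is easily lost: on a Gaussian target with condition number above $\gamma/(\gamma-1)$, it fails at every step size. We give a variational formula for the exact polynomial exponent in total variation. We then minimize this exponent over all smooth log-concave targets, for every $\gamma$ and every drift step not exceeding the inverse smoothness constant. The minimum is explicit and does not depend on the dimension. Its smallest value over these tunings is $e^{2\pi/(3\sqrt3)}-1\approx2.35$, whereas Gaussian targets never go below 3. The same sharp constant holds without log-concavity.

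**Keywords** Geometric ergodicity · Informed proposal distribution · Metropolis-adjusted Langevin algorithm · Poincaré inequality · Polynomial convergence

**Mathematics Subject Classification (2010)** 60J22 · 65C05

## 1 Introduction

A Metropolis–Hastings sampler is usually tuned by looking at how far it moves once it has reached its target $\Pi$. This criterion gives almost no weight to the tails of $\Pi$. The rate of convergence, however, may be decided entirely there, so a modification that improves the first can damage the second.

We study this tension for a sampler that grew out of the local and global balance theory of Zanella (2020). Biasing a Gaussian kernel by a power $\pi^{\gamma/2}$ of the target density and linearizing, Boisvert-Beaudry and Bédard (2022) obtain the proposal

$$Y\sim\mathcal N\Big(x+\frac{\gamma\sigma^2}{2}\nabla\log\pi(x),\ \sigma^2I_d\Big),\qquad \gamma\in[1,2].\tag{1}$$

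Local balance ($\gamma=1$) gives MALA, and $\gamma=2$ corresponds to global balance. They report substantial gains in squared jumping distance for $\gamma>1$, and their tuning rule is $\gamma=1+d^{-1/3}$ when $d\ge12$. Their theory concerns the stationary chain. We ask how fast the chain converges from a fixed state, and how slow it can be at worst.

Some answers are available at the two ends of the range. For small steps, MALA is geometrically ergodic when $-\log\pi$ has a bounded Hessian and is strongly convex outside a ball (Durmus and Moulines, 2022); see also Roberts and Tweedie (1996a) and Liu and Tong (2026). At the other end, Gagnon et al. (2023), the work closest to ours, consider the globally-balanced proposal without linearization. They prove that its acceptance probability vanishes in the tails of smooth strongly log-concave targets. Such behaviour excludes geometric ergodicity (Roberts and Tweedie, 1996b), but does not say what replaces it. Polynomial rates are classical for independence samplers and for heavy-tailed targets (Jarner and Roberts, 2002, 2007). We know of no such rate for (1) with $\gamma>1$ on light-tailed targets, and of no determination of the worst case.

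In §2 we express the exact convergence exponent through a deterministic minimization. We compute it for Gaussian tails in §3.1. The main results, in §3.2 and §3.3, identify the worst target with and without log-concavity. Consequences for logistic regression are drawn in §4.

## 2 Holding times and convergence rates

Write $\pi\propto e^{-V}$ with $\min V=0$. We assume throughout that

$$V\in C^2(\mathbb R^d),\qquad \|\nabla^2V\|\le L,\qquad \liminf_{\|x\|\to\infty}\frac{\langle x,\nabla V(x)\rangle}{\|x\|}>0.\tag{H}$$

The last condition is automatic for log-concave densities. Let

$$h=\gamma\sigma^2/2,\qquad \eta=hL,\qquad Tx=x-h\nabla V(x).$$

The proposal mean $Tx$ is a gradient descent step, and $\eta\le1$ is the familiar condition $h\le1/L$.

### 2.1 The exit cost

Define

$$F(x,y)=V(x)+\frac{\|y-Tx\|^2}{2\sigma^2},\qquad S(x,y)=\max\{F(x,y),F(y,x)\}.$$

The Metropolis–Hastings kernel with proposal (1) is $P(x,\mathrm dy)=p(x,y)\,\mathrm dy+\{1-a(x)\}\delta_x(\mathrm dy)$, where

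$$p(x,y)=(2\pi\sigma^2)^{-d/2}e^{V(x)-S(x,y)},\qquad a(x)=\int p(x,y)\,\mathrm dy .$$

The chain stays at $x$ for $1/a(x)$ iterations on average. The most likely accepted move has cost

$$J(x)=\min_y S(x,y)-V(x)\ \ge 0,$$

which we call the *exit cost* of $x$.

**Proposition 1** *Let $\gamma\in[1,2]$ and $x\in\mathbb R^d$.*

*(a) We have $J(x)\le\gamma h\|\nabla V(x)\|^2/4\le\gamma\eta V(x)/2$. Moreover, $a(x)\le\varepsilon^{-d/2}e^{-(1-\varepsilon)J(x)}$ for all $\varepsilon\in(0,1)$.*

*(b) If $V$ is convex and $\eta\le2$, then $J(x)\le(\gamma-1)V(x)$.*

*(c) If $V$ is convex and $\eta\le1$, then*

$$\Big(1-\frac1\gamma-\frac\eta2\Big)h\|\nabla V(x)\|^2\ \le\ J(x)\ \le\ \Big(1-\frac1\gamma\Big)h\|\nabla V(x)\|^2 .$$

*If in addition $\gamma=1$, then $a(x)\ge2^{-d/2}$.*

*Proof* See §A.2.

Part (c) separates the two samplers. MALA has no exit cost, while for any $\gamma>1$ and small steps the holding time is exponential in the squared gradient.

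### 2.2 The convergence exponent

For a starting point $x_0$, let

$$\kappa=\sup\big\{s\ge0:\ \|P^n(x_0,\cdot)-\Pi\|_{\rm TV}=\mathcal O(n^{-s})\big\}.$$

A finite $\kappa$ rules out geometric convergence.

**Theorem 2** *Under (H), for every $\gamma\in[1,2]$, $\sigma>0$ and $x_0\in\mathbb R^d$,*

$$\kappa=\liminf_{\|x\|\to\infty}\frac{V(x)}{J(x)}\in(0,\infty].$$

*Proof* See §A.3 and §A.4.

Informally, states with $J>\log n$ are too sticky to have equilibrated by time $n$. The theorem says that their mass is the only obstruction on the polynomial scale. To prove this, we show that $P$ satisfies a Poincaré inequality in which the variance is taken under an annealed density $\pi^b$, $b>1$.

Two ingredients of the proof are borrowed. Transferring a Poincaré inequality by smoothing is developed in generality by Andrieu and Power (2026). The passage from an interpolated inequality to polynomial decay goes back to Liggett (1991); see Andrieu et al. (2022) for related methods in MCMC.

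## 3 The exponent of the annealed MALA

From now on, $\gamma\in(1,2]$.

### 3.1 Gaussian tails

**Theorem 3** *Assume (H) and $\nabla V(x)=\Lambda x+o(\|x\|)$, where $\Lambda$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. Let*

$$v=\min_i\big\{(1-h\lambda_i)^2+\sigma^2\lambda_i\big\}.$$

*If $h\lambda_d\le2$, then $\kappa=v/(1-v)$ when $v<1$, and $\kappa=\infty$ otherwise. If $h\lambda_d>2$, then $\kappa<\infty$. In particular, if $\lambda_d/\lambda_1>\gamma/(\gamma-1)$, no step size makes the chain geometrically ergodic.*

*Proof* See §B.1.

With $\gamma=1+d^{-1/3}$, the critical condition number is $1+d^{1/3}$. The smallest possible $v$ is $1-(1-1/\gamma)^2$, reached when some $h\lambda_i$ equals $1-1/\gamma$. The worst Gaussian exponent at a stable step size is therefore

$$\kappa_{\rm Gauss}(\gamma)=\frac{2\gamma-1}{(\gamma-1)^2}\ \ge3 .$$

### 3.2 The worst log-concave target

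Non-Gaussian targets can be slower. For $k\in[0,1]$, put $\omega=\sqrt{2\gamma-1}$ and

$$N(k)=\gamma(1-k)^2+2k,\qquad R(k)=\sqrt{\frac{\gamma}{N(k)}}\ \exp\Big\{\frac1\omega\arctan\frac{\omega k}{\gamma-(\gamma-1)k}\Big\}.$$

For $\eta\in(0,1]$, let $k_*$ be the largest $k\in[0,\eta]$ such that

$$(2-\gamma+\gamma k)R(k)\le\gamma+2\sqrt{\gamma-1},$$

and define

$$\kappa_*(\gamma,\eta)=\frac{R(k_*)^2}{\gamma-1}\Big\{1+\frac{\gamma(1-k_*)^2}{2\eta}\Big\}-1.\tag{2}$$

**Theorem 4** *Fix $\gamma\in(1,2]$, $\sigma>0$ and $L>0$ with $\eta\le1$. Every log-concave target satisfying (H) has*

$$V(x)\ge\kappa_*(\gamma,\eta)\,J(x)\qquad\text{for all }x,$$

*and hence $\kappa\ge\kappa_*(\gamma,\eta)$. In every dimension $d\ge1$, some $C^\infty$ log-concave target satisfying (H) has $\kappa=\kappa_*(\gamma,\eta)$.*

*Proof* See §B.2–§B.5.

The proof reduces the problem to a scalar differential inequality by following the extrema of $V$ on balls centred at $Tx$. Equality produces the worst profile. Seen from $x$ towards the mode, this profile is first linear, then bends so that a whole interval of candidates is equally hard to reach, and is finally quadratic. The first or last piece may be absent. The parameter $k$ is the curvature along the middle piece, in units of $1/h$.

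| $\gamma$ | 1.1 | 1.2 | 1.5 | 1.8 | 2 |
|---|---|---|---|---|---|
| $\kappa_{\rm Gauss}(\gamma)$ | 120 | 35 | 8 | 4.06 | 3 |
| $\kappa_*(\gamma,1)$ | 21.0 | 11.3 | 4.77 | 2.97 | 2.35 |

**Table 1** Worst exponents over Gaussian and over log-concave targets when $h\le1/L$ (rounded)

As $\gamma\downarrow1$ with $\eta$ fixed, $k_*\to0$ and

$$\kappa_*(\gamma,\eta)\sim\Big(1+\frac1{2\eta}\Big)\frac1{\gamma-1}.$$

Gaussian calculations, which suggest $(\gamma-1)^{-2}$, thus give the wrong order. As $\eta\downarrow0$, (2) gives $\kappa_*\sim1/\{(\gamma-1)\sigma^2L\}$. This is of order $d^{2/3}$ when $L$ is fixed and both $\gamma-1$ and $\sigma^2$ are of order $d^{-1/3}$.

### 3.3 Targets without log-concavity

For $\gamma=2$ and $\eta=1$, we have $R(1)^2=e^{2\pi/(3\sqrt3)}<4$, so $k_*=1$. The resulting constant is a floor for the whole family, multimodal targets included.

**Theorem 5** *Under (H) alone, if $\gamma\in(1,2]$ and $\eta\le1$, then $\kappa\ge\kappa_*(2,\eta)$. The minimum of $\kappa$ over all such targets and tunings is, in every dimension,*

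$$e^{2\pi/(3\sqrt3)}-1\approx2.35 .$$

*Proof* See §B.4 and §B.5.

## 4 Bayesian logistic regression

Boisvert-Beaudry and Bédard (2022) test their sampler on logistic regression with independent $\mathcal N(0,100)$ priors. The posterior is log-concave, and (H) holds with $L=1/100+\|X\|^2/4$, where $X$ is the design matrix.

The log-likelihood has a bounded gradient, so Theorem 3 applies with $\Lambda=I_d/100$. Whatever the data, the chain is not geometrically ergodic if $\sigma^2<400(\gamma-1)/\gamma^2$, and then

$$\frac1{\kappa+1}=\frac{(\gamma-1)\sigma^2}{100}-\frac{\gamma^2\sigma^4}{40000}.$$

For $\gamma\in[1.2,2]$ this covers every $\sigma^2\le55$.

The exponent is very large for small $\sigma$, so the more tangible effect is on burn-in. Fix $\eta<2(1-1/\gamma)$. By Proposition 1, the expected time to leave an initial value $\beta$ is at least

$$2^{-d/2}\exp\Big\{\frac{\eta}{2L}\Big(1-\frac1\gamma-\frac\eta2\Big)\|\nabla V(\beta)\|^2\Big\}.$$

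Suppose that $m$ observations are drawn independently from the model, with bounded covariates whose second-moment matrix is nonsingular. By the law of large numbers, $L$ and $\|\nabla V(\beta)\|$ are both of order $m$ at any fixed $\beta$ other than the true parameter. The first move then takes a time exponential in $m$. With the same $h$, MALA needs at most $2^{d/2}$ iterations on average to move, whatever the value of $m$.

## 5 Discussion

Annealing the drift can turn geometric convergence into polynomial convergence on the most regular targets. For $h\le1/L$, Theorems 4 and 5 say exactly how large this loss can be.

Geometric convergence is easy to recover. Suppose that a MALA kernel $P_1$ is geometrically ergodic. For reversible chains, this is equivalent to having norm less than 1 on centred functions in $L^2(\Pi)$ (Roberts and Rosenthal, 1997). The mixture $(1-\varepsilon)P+\varepsilon P_1$ then has the same property, and keeps at least a fraction $1-\varepsilon$ of the expected squared jumping distance of $P$.

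Our results concern exponents. The constants in front of the rates depend on the target, the dimension and the starting point, and we have not optimized them. For $\eta>1$, Theorems 2 and 3 remain valid, but we have not determined the worst case. There, Proposition 1 gives $\kappa\ge2/(\gamma\eta)$ in general, and $\kappa\ge1/(\gamma-1)$ for log-concave targets with $\eta\le2$.

## A Appendix: Proofs of Section 2

### A.1 Preliminaries

The following facts require only that $V\ge0$ have an $L$-Lipschitz gradient.

*Regularity.* Since $0\le V(x-\nabla V(x)/L)\le V(x)-\|\nabla V(x)\|^2/(2L)$,

$$\|\nabla V\|^2\le2LV.\tag{A.1}$$

Hence $\sqrt V$ is Lipschitz. The map $T$ is Lipschitz too, and therefore so are $\sqrt F$, $\sqrt S$ and $\sqrt{V+J}=\min_y\sqrt{S(\cdot,y)}$.

*Continuity in $V$.* Comparing with $y=x$, any minimizer of $S(x,\cdot)$ satisfies $\|y-Tx\|\le h\|\nabla V(x)\|$. Thus, if potentials and their gradients converge locally uniformly, so do their exit costs.

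*Scaling.* The potential $V_s(x)=V(sx)/s^2$ has the same smoothness constant as $V$, and its exit cost is $J(sx)/s^2$.

*Normalization.* Replacing $V$ by $V(\sqrt h\,\cdot)$, we may take $h=1$ and $L=\eta$. For fixed $x$ we then write $G=\nabla V(x)$, $g=\|G\|$ and

$$A(y)=\frac\gamma4\|y-Tx\|^2,\qquad B(y)=V(y)-V(x)+\frac\gamma4\|x-Ty\|^2,$$

so that $J(x)=\min_y\max\{A(y),B(y)\}$. If $V$ is convex, then for all $y,y'$ (Nesterov, 2004, Theorem 2.1.5)

$$V(y')\ge V(y)+\langle\nabla V(y),y'-y\rangle+\frac1{2\eta}\|\nabla V(y')-\nabla V(y)\|^2.\tag{A.2}$$

We also set $c=1-1/\gamma$ and $\tau=2/\gamma-1\in[0,1]$.

### A.2 Bounds on the exit cost

*Proof of Proposition 1.* (a) For the bound on $J$, take $y=x$ and use (A.1). The bound on $a$ follows by inserting

$$S(x,y)-V(x)\ge(1-\varepsilon)J(x)+\varepsilon\|y-Tx\|^2/(2\sigma^2)$$

into the formula for $p$ and integrating over $y$.

For the other parts, take $h=1$ and let $E=G-\nabla V(y)$.

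(b) At $y=Tx$ we have $A(y)=0$. By (A.2) and $\eta\le2$,

$$V(x)-V(y)\ge\langle\nabla V(y),G\rangle+\tfrac14\|E\|^2=\tfrac14\|x-Ty\|^2.$$

Therefore $B(y)\le(\gamma-1)\{V(x)-V(y)\}\le(\gamma-1)V(x)$.

(c) Apply $\frac\gamma4\|z\|^2\ge\langle G,z\rangle-g^2/\gamma$ to $z=x-Ty=x-y+G-E$. Together with (A.2), this gives, for every $y$,

$$B(y)\ge cg^2-\langle G,E\rangle+\|E\|^2/(2\eta)\ge(c-\eta/2)g^2 .$$

For the upper bound take $y=x-\tau G$. Then $A(y)=(\gamma-1)cg^2\le cg^2$, and $\langle G,E\rangle\ge0$ by convexity. By (A.2),

$$\begin{aligned}B(y)&\le\tfrac\gamma4\|(1+\tau)G-E\|^2-\tau\langle G-E,G\rangle-\tfrac12\|E\|^2\\&=cg^2-(1-\tau)\langle G,E\rangle-\tfrac{2-\gamma}4\|E\|^2\ \le\ cg^2.\end{aligned}$$

Finally, let $\gamma=1$, so that $\sigma^2=2$, and write $y=Tx+\xi$. Then $A(y)=\|\xi\|^2/4$, and (A.2) yields

$$B(y)\le\tfrac14\|E-\xi\|^2-\tfrac12\|E\|^2\le\tfrac12\|\xi\|^2.$$

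Hence $a(x)\ge(4\pi)^{-d/2}\int e^{-\|\xi\|^2/2}\,\mathrm d\xi=2^{-d/2}$. □

### A.3 Upper bound on the distance to stationarity

Let $\theta=\limsup_{\|x\|\to\infty}J(x)/V(x)$, which is finite by Proposition 1(a). Theorem 2 states that $\kappa=1/\theta$. Below, $C$ denotes constants that do not depend on $f$, $n$ or the variables of integration.

By (H), $V$ grows at least linearly, so $\pi_b\propto e^{-bV}$ is a density for every $b>0$. We use Corollary 1.6 of Bakry et al. (2008): a density whose $C^2$ potential is bounded below and satisfies the last condition of (H) obeys a Poincaré inequality. Thus, for smooth bounded $f$,

$$\operatorname{Var}_{\pi_b}(f)\le C\int\|\nabla f\|^2\pi_b .\tag{A.3}$$

**Lemma A.1** *For $b>1+\theta$ and all bounded measurable $f$,*

$$\operatorname{Var}_{\pi_b}(f)\le C\,\langle f,(I-P^2)f\rangle_\pi .$$

*Proof.* Choose $b'\in(1+\theta,b)$, so that $V+J\le b'V+C$ everywhere. As $\sqrt S$ is Lipschitz, for each $x$ there is a unit ball $\mathcal B_x$, centred at a minimizer of $S(x,\cdot)$, such that

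$$S(x',y)\le bV(x)+C\qquad\text{whenever }\|x'-x\|\le1,\ y\in\mathcal B_x.$$

Fix a sign and let $H(x)=\int\{f(x)\pm f(y)\}^2e^{-S(x,y)}\,\mathrm dy$. Since $\pi(x)p(x,y)\propto e^{-S(x,y)}$ and

$$\langle f,(I\pm P)f\rangle_\pi=\frac12\iint\{f(x)\pm f(y)\}^2\,\Pi(\mathrm dx)P(x,\mathrm dy),$$

we have $\int H\le C\langle f,(I\pm P)f\rangle_\pi$. Now integrate

$$\{f(x)-f(x')\}^2\le2\{f(x)\pm f(y)\}^2+2\{f(x')\pm f(y)\}^2$$

over $y\in\mathcal B_x$. For $\|x'-x\|\le1$, this gives

$$e^{-bV(x)}\{f(x)-f(x')\}^2\le C\{H(x)+H(x')\}.$$

Setting $\Delta(x)=\int_{\|x'-x\|\le1}\{f(x)-f(x')\}^2\,\mathrm dx'$, we obtain $\int\Delta\,\pi_b\le C\langle f,(I\pm P)f\rangle_\pi$.

Let $\bar f=f*\psi$, where $\psi$ is a smooth density supported in the unit ball. Since $\int\psi=1$ and $\int\nabla\psi=0$, the Cauchy–Schwarz inequality gives $(f-\bar f)^2+\|\nabla\bar f\|^2\le C\Delta$. Applying (A.3) to $\bar f$, we find for both signs

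$$\operatorname{Var}_{\pi_b}(f)\le C\langle f,(I\pm P)f\rangle_\pi.$$

Finally, write $f=f_++f_-$ with $f_\pm=(I\pm P)f/2$. Then

$$\operatorname{Var}_{\pi_b}(f)\le2C\big\{\langle f_+,(I-P)f_+\rangle_\pi+\langle f_-,(I+P)f_-\rangle_\pi\big\}=C\langle f,(I-P^2)f\rangle_\pi.\qquad\square$$

*Proof that $\kappa\ge1/\theta$.* Take $\delta>\theta$ and $b\in(1+\theta,1+\delta)$. If $|f|\le1$ and $\mu$ is the mean of $f$ under $\pi_b$, Hölder's inequality gives

$$\int(f-\mu)^2e^{-V}\le\Big(\int(f-\mu)^2e^{-bV}\Big)^{\frac1{1+\delta}}\Big(4\int e^{-(1+\delta-b)V/\delta}\Big)^{\frac\delta{1+\delta}} .$$

Apply this and Lemma A.1 to $P^nf$. With $e_n=\operatorname{Var}_\pi(P^nf)$, we get $e_n^{1+\delta}\le C(e_n-e_{n+1})$. As long as $e_{n+1}>0$, convexity implies

$$e_{n+1}^{-\delta}-e_n^{-\delta}\ge\delta e_n^{-1-\delta}(e_n-e_{n+1})\ge\delta/C.$$

Hence $e_n\le C(n+1)^{-1/\delta}$, uniformly over $|f|\le1$.

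Let $a_0=a(x_0)>0$ and $\phi(y)=p(x_0,y)/\pi(y)=p(y,x_0)/\pi(x_0)$, a bounded function. Conditioning on the time of the first move and using reversibility,

$$P^n(x_0,\cdot)=(1-a_0)^n\delta_{x_0}+\phi_n\Pi,\qquad \phi_n=\sum_{i=0}^{n-1}(1-a_0)^iP^{n-1-i}\phi.\tag{A.4}$$

For $\pi$-centred $f$ with $|f|\le1$,

$$|\langle P^j\phi,f\rangle_\pi|\le\operatorname{Var}_\pi(P^{\lfloor j/2\rfloor}\phi)^{1/2}\operatorname{Var}_\pi(P^{\lceil j/2\rceil}f)^{1/2}\le C(j+1)^{-1/\delta}.$$

Summing against the geometric weights in (A.4) gives $\|P^n(x_0,\cdot)-\Pi\|_{\rm TV}\le Cn^{-1/\delta}$. Let $\delta\downarrow\theta$. □

### A.4 Lower bound on the distance to stationarity

*Proof that $\kappa\le1/\theta$.* We may assume $\theta>0$. Fix $\theta'\in(0,\theta)$, and choose $\|x_j\|\to\infty$ with $J(x_j)/V(x_j)\to\theta$. Let $\ell_j=V(x_j)$ and let $\mathcal E_j$ be the unit ball around $x_j$.

Since $\sqrt V$ and $\sqrt{V+J}$ are Lipschitz, $V=(1+o(1))\ell_j$ and $J=(\theta+o(1))\ell_j$ uniformly on $\mathcal E_j$. In particular $\Pi(\mathcal E_j)=e^{-(1+o(1))\ell_j}$. By Proposition 1(a) and the bound $\phi\le Ce^{-J}$, both $a$ and $\phi$ are at most $e^{-\theta'\ell_j}$ on $\mathcal E_j$ for large $j$.

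In (A.4) we have $0\le\phi_n\le M:=\|\phi\|_\infty/a_0$, so

$$\phi_{n+1}=P\phi_n+(1-a_0)^n\phi\le\phi_n+Ma+\phi .$$

Therefore $\phi_n\le n(M+1)e^{-\theta'\ell_j}$ on $\mathcal E_j$. For large $j$ we have $x_0\notin\mathcal E_j$. At time $n_j=\lfloor e^{\theta'\ell_j}/(2M+2)\rfloor$, it follows that

$$\|P^{n_j}(x_0,\cdot)-\Pi\|_{\rm TV}\ge\tfrac12\Pi(\mathcal E_j)=n_j^{-1/\theta'+o(1)} .$$

Letting $\theta'\uparrow\theta$ completes the proof of Theorem 2. □

## B Appendix: Proofs of Section 3

### B.1 Gaussian tails

*Proof of Theorem 3.* As $s\to\infty$, $V_s$ and its gradient converge locally uniformly to $x^\top\Lambda x/2$ and its gradient. By §A.1, it suffices to compute $\theta$ for this quadratic potential, with $\Lambda$ diagonal.

Put $\rho_i=1-h\lambda_i$ and $v_i=\rho_i^2+\sigma^2\lambda_i=1-h\lambda_i(2c-h\lambda_i)$. Then $F(x,y)=\sum_iF_i(x_i,y_i)$, where for scalar arguments

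$$F_i(x,y)=\frac{v_ix^2-2\rho_ixy+y^2}{2\sigma^2},\qquad F_i(x,y)-F_i(y,x)=\frac{(v_i-1)(x^2-y^2)}{2\sigma^2}.$$

The minimum of $F_i(x,\cdot)$ is $\lambda_ix^2/2$, attained at $y=\rho_ix$. The minimum of $F_i(\cdot,x)$ is $\lambda_ix^2/(2v_i)$, attained at $y=\rho_ix/v_i$.

Suppose $h\lambda_d\le2$, so that $|\rho_i|\le1$. If $v_i\ge1$, then $F_i(x,y)\ge F_i(y,x)$ at $y=\rho_ix$. If $v_i<1$, then $h\lambda_i<2c\le1$, so $\rho_i>0$, and

$$v_i-\rho_i=(1-\rho_i)(2/\gamma-\rho_i)\ge0.$$

In that case $F_i(y,x)\ge F_i(x,y)$ at $y=\rho_ix/v_i$. In both cases,

$$\min_y\max\{F_i(x,y),F_i(y,x)\}=\max(1,1/v_i)\,\lambda_ix^2/2.$$

Summing over coordinates gives $V+J\le\max(1,1/v)V$. Since each $F_i$ is nonnegative, equality holds on the axis where $v_i=v$. Thus $\theta=\max(0,1/v-1)$.

Suppose $h\lambda_d>2$, so that $|\rho_d|>1$ and $v_d>1$. Take $x\ne0$ on the last axis. Then $J(x)=0$ would force the minimizer to be $y=\rho_dx$, but there $F(y,x)>F(x,y)=V(x)$. So $J(x)>0$, and $\theta>0$ by homogeneity.

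Consequently $\kappa=\infty$ requires $2c\le h\lambda_1\le h\lambda_d\le2$, and hence $\lambda_d/\lambda_1\le1/c=\gamma/(\gamma-1)$. □

### B.2 Reduction to one dimension

In the rest of this appendix, $h=1$ and $L=\eta\le1$.

**Lemma B.2** *Fix $x$. There is a locally Lipschitz nondecreasing function $u$ on $[0,\infty)$, with $u(0)=0$, such that for almost every $D$ the slope $w=u'(D)$ satisfies*

$$w\ge g-D,\tag{B.1}$$

$$V(x)\ge u(D)+w^2/(2\eta),\tag{B.2}$$

$$J(x)\le\max\big\{\tfrac\gamma4(D-g)^2,\ \tfrac\gamma4(D+w)^2-u(D)\big\}.\tag{B.3}$$

*If $V$ is convex, then also*

$$u(D)\ge Dw+(g-w)^2/2.\tag{B.4}$$

*Proof.* Let $z=Tx$ and define

$$u(D)=\begin{cases}V(x)-\max_{\|y-z\|\le g-D}V(y),&0\le D\le g,\\ V(x)-\min_{\|y-z\|\le D-g}V(y),&D\ge g.\end{cases}$$

This function is nondecreasing and locally Lipschitz.

As $\eta\le1$, the function $W=V-\|\cdot-z\|^2/2$ is concave. Its gradient vanishes at $x$, so $x$ maximizes it. For $s\le g$, let $\mu(s)$ be the maximum of $W$ on the ball of radius $s$ around $z$. Moving from a maximizer towards $x$ does not decrease $W$, and $\|x-z\|=g$, so this maximum is attained on the boundary. Hence

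$$\max_{\|y-z\|\le s}V(y)=\mu(s)+s^2/2 .$$

Since $\mu(g)=W(x)$, we get $u(0)=0$. Since $\mu$ is nondecreasing, we get (B.1) for $D<g$. For $D\ge g$, (B.1) is trivial.

Let $D\notin\{0,g\}$ be a point of differentiability of $u$. Write an optimizer in the definition of $u(D)$ as $y=z-(D-g)e$, with $\|e\|\le1$. First-order optimality gives $\nabla V(y)=\|\nabla V(y)\|e$, with $\|e\|=1$ unless the gradient vanishes. The function

$$D'\mapsto u(D')+V(z-(D'-g)e)$$

has a local extremum at $D$. Differentiating gives $w=\langle\nabla V(y),e\rangle=\|\nabla V(y)\|$.

Now (B.2) is (A.1) at the point $y$. Next, $A(y)\le\frac\gamma4(D-g)^2$ and $x-Ty=G+(D-g+w)e$. By (B.1), $\|x-Ty\|\le D+w$, which proves (B.3). Finally, for convex $V$, (A.2) gives

$$u(D)\ge\langle we,G+(D-g)e\rangle+\tfrac12\|G-we\|^2=Dw+\tfrac12(g-w)^2.\qquad\square$$

### B.3 The extremal profile

Let $r=2\sqrt{\gamma-1}/\gamma$. Then $c=\gamma r^2/4$ and $1-\tau\le r$. We will use the identity

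$$\tfrac\gamma4(D+w)^2-Dw=\tfrac\gamma4(D-\tau w)^2+cw^2.\tag{B.5}$$

The function $R$ of §3.2 satisfies $R(0)=1$ and $R'/R=\gamma(1-k)/N$. Put $D(k)=(\tau+k)R(k)$. Differentiation gives

$$D'(k)=\frac{2R}{N}>0,\qquad \Big(\frac{R^2}\gamma\Big)'=(1-k)R\,D'(k),\qquad \{(1-k)R\}'=-kD'(k).$$

Let $\bar D=D(k_*)$. By the definition of $k_*$, we have $\bar D\le1+r$, with equality unless $k_*=\eta$. Define $U$ on $(-\infty,\bar D]$ by

$$U(D)=D\quad(D\le\tau),\qquad U(D(k))=R(k)^2/\gamma-c\quad(0\le k\le k_*).$$

At $D(k)$ we have $U'=(1-k)R$ and $U''=-k$. So $U$ is $C^1$ and concave, with $0\le U'\le1$ and $U(D)\le D$. Moreover,

$$\tfrac\gamma4\{D+U'(D)\}^2-U(D)=c\qquad\text{on }[\tau,\bar D],\tag{B.6}$$

and formula (2) reads

$$U(\bar D)+U'(\bar D)^2/(2\eta)=c\,\kappa_*(\gamma,\eta).\tag{B.7}$$

### B.4 Lower bounds on the exponent

We prove that $V(x)\ge\kappa_*(\gamma,\eta)J(x)$ in two cases: $V$ convex, or $\gamma=2$. We may assume $J(x)>0$ and, by scaling, $J(x)=c$. Then $g\ge1$, by Proposition 1(c) in the convex case and by Proposition 1(a) when $\gamma=2$.

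When $|D-g|<r$, the first entry of the maximum in (B.3) is less than $c$. Hence, for almost every such $D>0$,

$$c+u(D)\le\tfrac\gamma4\{D+u'(D)\}^2.\tag{B.8}$$

Let $D_0=\max(\tau,g-r)$, which lies in $[g-r,g)$. Take a sequence $D\downarrow D_0$ at which all the almost-everywhere statements hold, and along which $u'(D)$ converges to some $w_0\ge0$. The inequalities (B.1), (B.2), (B.8) and, for convex $V$, (B.4) pass to the limit $(D_0,w_0)$.

**Step 1: $w_0\ge1$ and $u(D_0)\ge D_0$.**

If $\gamma=2$, then $\tau=0$, $r=1$ and $D_0=g-1$. Both claims follow from (B.1) and $u(0)=0$.

If $V$ is convex, suppose that $w_0<1$, and put $\zeta=D_0-\tau w_0\ge0$. When $D_0=\tau$, we have $\zeta=\tau(1-w_0)\le g-w_0$. When $D_0=g-r$, we have $g-w_0=\zeta+r-(1-\tau)w_0\ge\zeta$. In either case, (B.8), (B.4) and (B.5) give

$$c\le\tfrac\gamma4\zeta^2+cw_0^2-\tfrac12(g-w_0)^2\le cw_0^2<c,$$

a contradiction. So $w_0\ge1$, and (B.4) yields $u(D_0)\ge D_0$.

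**Step 2: comparison with $U$.**

If $D_0\ge\bar D$, then (B.2), Step 1 and (B.7) give $V(x)\ge\bar D+1/(2\eta)\ge c\kappa_*$.

Otherwise, $(D_0,\bar D)\subset(g-r,g+r)$, because $\bar D\le1+r\le g+r$. Let

$$\Psi(D,u)=2\sqrt{(c+u)/\gamma}-D,$$

which is increasing and Lipschitz in $u\ge0$. On $(D_0,\bar D)$, (B.8) and (B.6) say that $u'\ge\Psi(D,u)$ almost everywhere and $U'=\Psi(D,U)$. Since $u(D_0)\ge D_0\ge U(D_0)$, Grönwall's inequality gives $u\ge U$ on this interval. It follows that $u'\ge U'\ge0$ almost everywhere. By (B.2),

$$V(x)\ge U(D)+U'(D)^2/(2\eta)$$

for almost every $D\in(D_0,\bar D)$. Letting $D\uparrow\bar D$ and using (B.7) gives $V(x)\ge c\kappa_*$, as required.

With Theorem 2, the convex case proves the lower bound in Theorem 4.

For Theorem 5, note that at fixed $h$ both $A$ and $B$, and hence $J$, are nondecreasing in $\gamma$. The case $\gamma=2$ therefore gives $\kappa\ge\kappa_*(2,\eta)$ for all $\gamma\le2$. We may always enlarge $L$ to $1/h$, so also $\kappa\ge\kappa_*(2,1)=e^{2\pi/(3\sqrt3)}-1$. □

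### B.5 Sharpness

**Step 1: a potential that is extremal at one point.**

Extend $U$ to a $C^1$ function on $\mathbb R$ by setting $U''=-\eta$ beyond $\bar D$. It is maximal at $x_*=\bar D+U'(\bar D)/\eta>0$, and $U(x_*)=c\kappa_*$ by (B.7). Define

$$V_*(y)=U(x_*)-U(x_*-y).$$

This potential is convex, with $0\le V_*''\le\eta$ almost everywhere, and

$$V_*(0)=V_*'(0)=0,\qquad V_*(x_*)=c\kappa_*,\qquad V_*'(x_*)=1.$$

For the move from $x_*$ to $y=x_*-D$, the two costs are

$$A=\tfrac\gamma4(D-1)^2,\qquad B=\tfrac\gamma4\{D+U'(D)\}^2-U(D).$$

We check that $\max(A,B)\ge c$ for every real $D$.

- For $D\le\tau$, (B.5) with $w=1$ gives $B\ge c$.
- For $\tau\le D\le\bar D$, (B.6) gives $B=c$.
- For $D\ge\bar D$, if $\bar D=1+r$, then $A\ge c$.
- For $D\ge\bar D$, if $\bar D<1+r$, then $k_*=\eta$. On $[\bar D,\infty)$, $B$ is a convex quadratic. At $\bar D$ it has value $c$ and derivative $(1-\eta)R(k_*)-(1-k_*)R(k_*)=0$. So $B\ge c$.

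The exit cost of $x_*$ under $V_*$ is thus at least $c=V_*(x_*)/\kappa_*$.

**Step 2: repeating the profile at infinitely many scales.**

Let $s_j=j!$. Define $V$ on $\mathbb R$ by $V(0)=V'(0)=0$, $V''=\eta$ on $(-1,1)$, and

$$V''(y)=V_*''(y/s_j)\qquad\text{for } s_j/\sqrt j\le|y|<s_j\sqrt{j+1},\quad j\ge1 .$$

These ranges partition $\{|y|\ge1\}$. The potential $V$ is convex, its derivative is $\eta$-Lipschitz, and $|V'|\ge\eta$ outside $(-1,1)$.

The rescaled potential $V_{s_j}$ has the same second derivative as $V_*$ on $j^{-1/2}\le|y|<\sqrt{j+1}$. Therefore $V_{s_j}\to V_*$ and $V_{s_j}'\to V_*'$ locally uniformly.

Now convolve $V$ with a smooth compactly supported density and subtract the minimum. This changes $V'$ by a bounded amount, so the two limits are unaffected. The new potential is $C^\infty$, convex, and satisfies (H). By Theorem 2, §A.1 and Step 1,

$$\kappa\le\lim_{j\to\infty}\frac{V(s_jx_*)}{J(s_jx_*)}\le\kappa_*(\gamma,\eta).$$

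In dimension $d$, use the potential $V(x_1)+\frac\eta2\sum_{i\ge2}x_i^2$. The extra coordinates add nonnegative terms to $F$, so the exit cost at $(x_1,0,\dots,0)$ is at least the one-dimensional exit cost, while the potential there is unchanged. The same upper bound on $\kappa$ follows, which completes the proof of Theorem 4. Taking $\gamma=2$ and $\eta=1$ completes the proof of Theorem 5. □
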